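\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Improved primal-dual distance bounds\\ of binary linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N(d,d^\perp)$ be the shortest length of a binary linear code with minimum distance at least $d$ and dual distance at least $d^\perp$. Matsumoto et al.\ showed that such an $[n,m]$ code exists if the expected number $\Lambda$ of forbidden words in a random code and its dual is less than $1$, and they asked for a tight upper bound on $N(d,d^\perp)$. We show that $\Lambda\le c\min\{m,n-m\}$ also suffices, where $c>0$ is an absolute constant. When $d$ and $d^\perp$ have the same order, a code and its dual can therefore both exceed the Gilbert-Varshamov bound by a factor of order $n$. This lowers the bound on $N(d,d^\perp)$ by a logarithmic term. Further, we give an upper bound whose second term has the correct order for every fixed $d^\perp\ge5$, namely $N(d,d^\perp)=2d+\Theta(\sqrt d)$, and we show that $N(d,3)\le 2d+O(d^{2/5}\log d)$.
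\end{abstract}

\section{Introduction}

A basic question of coding theory asks how short a linear code with a prescribed minimum distance can be. In the classical form of the question the dimension is prescribed as well. Matsumoto, Kurosawa, Itoh, Konno and Uyematsu \cite{mkiku} left the dimension free and prescribed the minimum distance of the dual code instead.

Their question comes from cryptography. The extended propagation criterion $EPC(\ell)$ of order $k$ \cite{preneel} measures how well a Boolean function resists differential attacks. Kurosawa and Satoh \cite{ks} built such a function of $2n$ variables from any binary linear code of length $n$, minimum distance $k+1$ and dual distance $\ell+1$. A shorter code thus gives the same strength with fewer variables.

Write $N(d,d^\perp)$ for the shortest length of a binary linear code with minimum distance at least $d$ and dual distance at least $d^\perp$. The general upper bound of \cite{mkiku} is of Gilbert-Varshamov (GV) type. It states that a suitable $[n,m]$ code exists whenever
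\begin{equation}
\Lambda=\frac{2^m-1}{2^n-1}\sum_{i=1}^{d-1}\binom ni
+\frac{2^{n-m}-1}{2^n-1}\sum_{i=1}^{d^\perp-1}\binom ni
\label{eq:Lambda}
\end{equation}
is less than $1$. Finding a tight upper bound was left open in \cite{mkiku}. Kohnert \cite{kohnert} later extended the table of bounds for small parameters.

Without a condition on the dual, the GV bound has been improved several times. Jiang and Vardy \cite{jv} gained a factor of order $n$ for nonlinear codes. For linear codes of fixed relative distance, Hao et al.\ \cite{hhlt} gained a factor of order $\sqrt n$ (see also \cite{yz1}). Recently Yuan and Zhu \cite{yz2,yz3} and Saglam \cite{saglam} reached a factor of order $n$. These results do not control the dual distance. In \cite{yz2,saglam}, for instance, the words of low weight are removed by passing to a subcode, which enlarges the dual code. The double circulant codes of Gaborit and Z\'emor \cite{gz} are equivalent to their duals, so they do gain a factor of order $n$ on both sides. They cover only $d=d^\perp$, rate $1/2$ and special lengths.

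In this paper we prove the following upper bounds.
\begin{enumerate}
\item The condition $\Lambda\le c\min\{m,n-m\}$ is sufficient, for an absolute constant $c>0$ (Theorem~\ref{th:main}). This improves the condition of \cite{mkiku} whenever $m$ and $n-m$ are large, with no restriction on the rate or the distances. When $d$ and $d^\perp$ have the same order, it improves the logarithmic term of the bound on $N(d,d^\perp)$, though not the leading term.
\item For all $d,d^\perp\ge2$ we have $N(d,d^\perp)\le(\sqrt{2d}+31d^\perp)^2$ (Theorem~\ref{th:bch}). Together with a known lower bound, this gives $N(d,d^\perp)=2d+\Theta(\sqrt d)$ for each fixed $d^\perp\ge5$. In this range the bound of \cite{mkiku} is $2d+\Theta(\sqrt{d\log d})$, and dual BCH codes by themselves reach the correct order only for $d$ close to a power of $2$.
\item For $d^\perp=\lfloor d^\alpha\rfloor$ with fixed $0<\alpha<1/3$, we reduce the second term of the bound of \cite{mkiku} by a constant factor (Theorem~\ref{th:punct}). For $d^\perp=3$ we reduce it to $O(d^{2/5}\log d)$ (Theorem~\ref{th:arc}).
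\end{enumerate}

Section~\ref{sec:pre} fixes the notation and recalls earlier results. Section~\ref{sec:up} contains the upper bounds. Section~\ref{sec:low} gives the matching lower bound and compares the new bounds with the old one. Section~\ref{sec:con} concludes the paper. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

An $[n,m]$ code is an $m$-dimensional subspace of $GF(2)^n$ with $1\le m\le n-1$. It is an $[n,m,d]$ code if $wt(x)\ge d$ for every nonzero codeword $x$, where $wt$ is the Hamming weight. We always assume $d,d^\perp\ge2$. Exchanging a code with its dual shows that $N(d,d^\perp)=N(d^\perp,d)$. Put
\begin{align*}
W(n,d)&=\{x\in GF(2)^n\mid 1\le wt(x)\le d-1\},\\
V(n,d)&=|W(n,d)|.
\end{align*}
We write $\log$ for $\log_2$ and $H$ for the binary entropy function. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on parameters that are declared to be fixed.

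\subsection{$EPC(\ell)$ of order $k$}

\begin{definition}
A Boolean function $f$ satisfies $EPC(\ell)$ of order $k$ if, for every $\Delta$ with $1\le wt(\Delta)\le\ell$, the function $f(x)+f(x+\Delta)$ is balanced however $k$ of its variables are fixed.
\end{definition}

\begin{proposition}[\cite{ks}]\label{pro:ks}
There is a Boolean function of $2N(k+1,\ell+1)$ variables that satisfies $EPC(\ell)$ of order $k$.
\end{proposition}

\subsection{The GV type bound}

A uniformly random $[n,m]$ code $C$ contains a given nonzero vector with probability $(2^m-1)/(2^n-1)$. So $\Lambda$ in Eq.~(\ref{eq:Lambda}) is the expectation of $|C\cap W(n,d)|+|C^\perp\cap W(n,d^\perp)|$.

\begin{proposition}[\cite{mkiku}]\label{pro:old}
If $\Lambda<1$, then some $[n,m,d]$ code has dual distance at least $d^\perp$.
\end{proposition}

With $\kappa=\min\{m,n-m\}$, $\mu=2^{m-n}V(n,d)$ and $\nu=2^{-m}V(n,d^\perp)$, we have
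\begin{equation}
(1-2^{-\kappa})(\mu+\nu)\le\Lambda\le\mu+\nu. \label{eq:munu}
\end{equation}
In particular $\Lambda\ge\sqrt{\mu\nu}$, so Proposition~\ref{pro:old} can apply only if
\begin{equation}
V(n,d)\,V(n,d^\perp)<2^n. \label{eq:oldprod}
\end{equation}

\section{Upper Bounds}\label{sec:up}

We give four upper bounds. The first comes from an estimate of the proportion of codes that have the required distances. The next two use dual BCH codes, and the last uses maximal arcs.

\subsection{Bound based on a Poisson estimate}

\begin{definition}
For a nonempty set $A\subseteq GF(2)^n$, the normalized additive energy of $A$ is
\[
\varepsilon(A)=\Pr[x_1+x_2+x_3\in A],
\]
where $x_1,x_2,x_3$ are independent and uniform on $A$.
\end{definition}

The energy of Hamming balls and spheres was studied by Kirshner and Samorodnitsky \cite{kirshner}. We need only a crude estimate, but it must be uniform in the radius.

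\begin{lemma}\label{lem:energy}
Let $A=W(n,d)$ and $h=\min\{\log|A|,\,n-\log|A|\}$. Then $\varepsilon(A)=O(2^{-h/10})$.
\end{lemma}

See Appendix~\ref{app:energy} for the proof. The next lemma applies to arbitrary sets of small energy.

\begin{lemma}\label{lem:avoid}
Let $J$ be a positive integer with $3J\le m\le n-3J$. Let $A,B\subseteq GF(2)^n\setminus\{0\}$, $\mu=2^{m-n}|A|$ and $\nu=2^{-m}|B|$. Suppose that
\begin{enumerate}
\item $\mu+\nu\le J/6$;
\item either $A=\emptyset$, or $\mu\ge2^{-J}$ and $\varepsilon(A)\le2^{-14J}$;
\item either $B=\emptyset$, or $\nu\ge2^{-J}$ and $\varepsilon(B)\le2^{-14J}$.
\end{enumerate}
Then a uniformly random $[n,m]$ code $C$ satisfies
\[
\Pr[C\cap A=\emptyset,\ C^\perp\cap B=\emptyset]=e^{-\mu-\nu}+O(2^{-J}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:avoid}. It uses moments and inclusion-exclusion, as do \cite{hhlt,yz1}, and the rarity of linear relations among forbidden words, as do \cite{yz2,saglam}. The new difficulty is that words of $C$ and words of $C^\perp$ must be orthogonal. We have to show that $a$ random elements of $A$ are orthogonal to $b$ random elements of $B$ with probability almost exactly $2^{-ab}$, for $a+b$ as large as $J$. The usual second moment bound for the inner product is useless here, because $|A||B|$ is close to $2^n$. We use the fourth moment, an idea familiar from Bourgain's two-source extractor \cite{bourgain}.

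\begin{theorem}\label{th:main}
There are absolute constants $\kappa_0$ and $c>0$ with the following properties. Let $\kappa=\min\{m,n-m\}$, and let $\Lambda$ be as in Eq.~(\ref{eq:Lambda}).
\begin{enumerate}
\item If $\kappa\ge\kappa_0$ and $\Lambda\le\kappa/1000$, then the proportion of $[n,m]$ codes with minimum distance at least $d$ and dual distance at least $d^\perp$ is positive and equals
\[
e^{-\Lambda}\bigl(1+O(2^{-\kappa/200})\bigr).
\]
\item If $\Lambda\le c\kappa$, then some $[n,m,d]$ code has dual distance at least $d^\perp$. In particular $N(d,d^\perp)\le n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $J=\lfloor\kappa/150\rfloor$, $A=W(n,d)$ and $B=W(n,d^\perp)$. By Eq.~(\ref{eq:munu}) we have $\mu+\nu=\Lambda+O(\kappa2^{-\kappa})$, which is at most $J/6$ if $\kappa_0$ is large.

If $\mu<2^{-J}$, replace $A$ by the empty set. Since $\Pr[C\cap A\ne\emptyset]\le\mu$, this changes both the required proportion and $e^{-\mu-\nu}$ by at most $2^{-J}$.

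Otherwise $2^{-J}\le\mu\le2^J$, so $\log|A|$ differs from $n-m$ by at most $J$. Lemma~\ref{lem:energy} then applies with $h\ge\kappa-J\ge149J$. It gives $\varepsilon(A)=O(2^{-14.9J})$, which is at most $2^{-14J}$ if $\kappa_0$ is large.

Treat $B$ in the same way. By Lemma~\ref{lem:avoid} the proportion is $e^{-\Lambda}+O(2^{-\kappa/150})$. As $e^{-\Lambda}\ge2^{-\kappa/600}$, the first claim follows.

For the second claim take $c=\min\{1/1000,1/\kappa_0\}$. If $\kappa\ge\kappa_0$, use the first claim. If $\kappa<\kappa_0$, then $\Lambda<1$ and Proposition~\ref{pro:old} applies.
\end{IEEEproof}

Eliminating $m$ gives a condition to be compared with Eq.~(\ref{eq:oldprod}).

\begin{corollary}\label{cor:prod}
Let $n\ge2$ and $h=\log\min\{V(n,d),V(n,d^\perp)\}$. Then $N(d,d^\perp)\le n$ whenever
\[
V(n,d)\,V(n,d^\perp)\le(ch/8)^2\,2^n.
\]
\end{corollary}

\begin{IEEEproof}
The number $s=\sqrt{\mu\nu}$ does not depend on $m$, and $s\le ch/8$. Choose the integer $m$ so that $s/\sqrt2\le\nu\le\sqrt2\,s$. Then $\mu$ lies in the same interval, and so $\mu,\nu\le ch/4\le2^{h/2}$. Hence $m=\log V(n,d^\perp)-\log\nu\ge h/2>0$, and likewise $n-m\ge h/2$. Therefore $\Lambda\le ch/2\le c\kappa$.
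\end{IEEEproof}

\begin{corollary}\label{cor:lin}
Fix $K\ge1$ and suppose that $1/K\le d/d^\perp\le K$. Let $n_*>2\max\{d,d^\perp\}$ be the real number such that $\delta=d/n_*$ and $\delta^\perp=d^\perp/n_*$ satisfy $H(\delta)+H(\delta^\perp)=1$. Put $\gamma=\log\bigl(2(1-\delta)(1-\delta^\perp)\bigr)$. Then
\[
N(d,d^\perp)\le n_*-\frac3\gamma\log n_*+O(1).
\]
\end{corollary}

\begin{IEEEproof}
We may assume that $d$ is large. Both $\delta$ and $\delta^\perp$ lie in a compact subinterval of $(0,1/2)$ that depends only on $K$. Thus
\[
\gamma=\delta\log\frac{1-\delta}{\delta}+\delta^\perp\log\frac{1-\delta^\perp}{\delta^\perp}
\]
is bounded away from $0$. Let $n=n_*-u$ be an integer with $u=O(\log n_*)$. Stirling's formula gives
\[
\log V(n,d)=nH(d/n)-\tfrac12\log n+O(1),
\]
and similarly for $d^\perp$. The derivative of $nH(d/n)$ with respect to $n$ is $-\log(1-d/n)$, and the second derivative is $O(1/n)$. Hence
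\[
\log\frac{V(n,d)V(n,d^\perp)}{2^n}=\gamma u-\log n_*+O(1).
\]
In Corollary~\ref{cor:prod} we have $h=\Theta(n_*)$. Its condition therefore holds when $3\log n_*-\gamma u$ exceeds a suitable constant.
\end{IEEEproof}

The same calculation with Eq.~(\ref{eq:oldprod}) gives only $1/\gamma$ in place of $3/\gamma$.

\subsection{Bounds based on dual BCH codes}

For a binary $m\times n$ matrix $G$ and $u\in GF(2)^m$, put
\[
s_G(u)=\sum_{g}(-1)^{u\cdot g}=n-2\,wt(uG),
\]
where $g$ runs over the columns of $G$. Suppose that $s_G(u)\le n-2d$ for all $u\ne0$, and that any $d^\perp-1$ or fewer columns are linearly independent. Then $G$ generates an $[n,m,d]$ code with dual distance at least $d^\perp$.

We use the Weil-Carlitz-Uchiyama bound \cite[Theorem~5.38]{ln}. If $q$ is a power of $2$ and $f$ is a polynomial of odd degree $D$ over $GF(q)$, then
\begin{equation}
\Bigl|\sum_{x\in GF(q)}(-1)^{\Tr f(x)}\Bigr|\le(D-1)\sqrt q, \label{eq:weil}
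\end{equation}
where $\Tr$ is the trace to $GF(2)$. The next lemma restates standard properties of extended BCH codes \cite[Chapter~9]{ms}.

\begin{lemma}\label{lem:block}
For $j\ge1$ and $m\ge2$ there is a binary $m\times2^j$ matrix $G_{j,m}$ such that
\begin{enumerate}
\item $s_{G_{j,m}}(u)\le2(m-1)2^{j/2}/j$ for all $u\ne0$;
\item if $t\ge1$ and $tj\le m-1$, then any $2t+1$ or fewer columns are linearly independent.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $q=2^j$ and $T=\lceil(m-1)/j\rceil$. For each $x\in GF(q)$ form the column $(1,x,x^3,\ldots,x^{2T-1})$. Here the first entry is one bit, and the other entries are expanded in a basis over $GF(2)$. Keep the first $m$ rows.

A nonzero $u$ gives the word $(b+\Tr f(x))_x$, where $b\in GF(2)$, $f=\sum_{i=1}^Ta_ix^{2i-1}$ and $(b,a_1,\ldots,a_T)\ne0$. If all $a_i$ vanish, the sum in the first claim is $-q$. Otherwise it is at most $2(T-1)\sqrt q$ by Eq.~(\ref{eq:weil}).

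Now let $X\subseteq GF(q)$ index at most $2t+1$ columns with sum zero. By the first row, $|X|$ is even, so $|X|\le2t$. The sums $\sum_{x\in X}x^i$ vanish for odd $i\le2t-1$, and by squaring for all $1\le i\le2t$. By the Vandermonde determinant, $X$ has no nonzero element. Since $|X|$ is even, $X$ is empty.
\end{IEEEproof}

These matrices have only powers of $2$ as lengths. To reach every even length, we juxtapose one matrix for each binary digit of $n$. Random changes of basis prevent short dependencies between different blocks.

\begin{theorem}\label{th:bch}
For all $d,d^\perp\ge2$,
\[
N(d,d^\perp)\le\bigl(\sqrt{2d}+31d^\perp\bigr)^2.
\]
\end{theorem}

\begin{IEEEproof}
Put $t=d^\perp-1$ and choose an even integer $n$ with
\[
(\sqrt{2d}+31t)^2\le n\le(\sqrt{2d}+31d^\perp)^2.
\]
Let $L=\lfloor\log n\rfloor$ and $m=t(L+1)+1$. Write $n=\sum_{j\in P}2^j$ with $P\subseteq\{1,\ldots,L\}$. Let $M_j$ $(j\in P)$ be independent uniformly random invertible binary $m\times m$ matrices. Let $G$ be the $m\times n$ matrix with the blocks $M_jG_{j,m}$, $j\in P$.

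Consider $y\in W(n,d^\perp)$, divided into blocks $y_j$, and take $j$ with $y_j\ne0$. Lemma~\ref{lem:block} gives $G_{j,m}y_j\ne0$. So $M_jG_{j,m}y_j$ is uniform on the nonzero vectors, and it is independent of the other blocks. It follows that $\Pr[Gy=0]\le1/(2^m-1)$. There are at most $n^t<2^{m-1}$ vectors $y$. We can therefore fix the $M_j$ so that any $d^\perp-1$ or fewer columns of $G$ are independent.

Let $u\ne0$. Then $uM_j\ne0$ for every $j$. For $j=L-i\ge1$ we have $(L+1)/j\le i+2$, so Lemma~\ref{lem:block} gives
\begin{align*}
s_G(u)&\le2t\sum_{j=1}^L\frac{L+1}{j}\,2^{j/2}
\le2t\sqrt n\sum_{i\ge0}(i+2)2^{-i/2}\\
&=(16+10\sqrt2)\,t\sqrt n\le31t\sqrt n.
\end{align*}
Finally $n-31t\sqrt n=\sqrt n(\sqrt n-31t)\ge2d$.
\end{IEEEproof}

When $d^\perp$ is much larger than $\log d$, it is better to puncture one long code at random. It is known that random puncturings of codes of small bias have the minimum distance of random codes (see, e.g., \cite{gm}). The gain below arises because puncturing also preserves the dual distance, which BCH codes achieve with a small dimension.

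\begin{theorem}\label{th:punct}
If $d\to\infty$, $d^\perp\ge3$ and $d^\perp\log d=o(d)$, then
\[
N(d,d^\perp)\le2d+(1+o(1))\sqrt{2d(d^\perp-1)\ln(dd^\perp)}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $\eta>0$. Put $t=\lfloor(d^\perp-1)/2\rfloor$, $R=\sqrt{4dt\ln(dd^\perp)}$ and $n=2d+\lceil(1+\eta)R\rceil$. Choose $q=2^j$ with $nt\le q<2nt$, and let $m=tj+1$. Let $G$ consist of $n$ columns of $G_{j,m}$, chosen uniformly without replacement. Since $2t+1\ge d^\perp-1$, any $d^\perp-1$ or fewer columns of $G$ are independent.

For $u\ne0$, Lemma~\ref{lem:block} gives $\E s_G(u)\le2tn/\sqrt q\le2\sqrt{nt}$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives
\[
\Pr[s_G(u)\ge\E s_G(u)+x]\le e^{-x^2/(2n)}\qquad(x>0).
\]
There are fewer than $2q^t<(4nt)^t$ vectors $u\neq0$. Hence some choice of $G$ satisfies
\[
s_G(u)\le2\sqrt{nt}+\sqrt{2nt\ln(4nt)}
\]
for all of them. As $n=(2+o(1))d$, the right hand side is $(1+o(1))R$, which is at most $n-2d$ for large $d$. The theorem follows because $2t\le d^\perp-1$ and $\eta$ is arbitrary.
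\end{IEEEproof}

\subsection{Bound based on maximal arcs}

For $d^\perp=3$ the exponent $1/2$ can be lowered for all $d$.

\begin{proposition}[Denniston \cite{denniston}]\label{pro:den}
Let $q$ and $\rho$ be powers of $2$ with $1\le\rho<q$. The projective plane $PG(2,q)$ contains a set of $(\rho-1)q+\rho$ points that meets every line in $0$ or $\rho$ points.
\end{proposition}

For $\rho=1$ the set is a single point. One such arc gives a well-known two-weight code \cite{ck}. We superpose several arcs in order to reach an arbitrary $d$.

\begin{theorem}\label{th:arc}
$N(d,3)\le2d+O(d^{2/5}\log d)$.
\end{theorem}

\begin{IEEEproof}
Let $q=2^j$ be the least power of $2$ with $q\ge2d^{2/5}$. Put $v=\lceil2d/q\rceil$ and $r=\lceil v/q\rceil+j+1$. Then $r\le d^{1/5}/2+O(\log d)$. We may assume that $d$ is large, so that $r^2+r\le q$.

Write $r$ as a sum of at most $j$ distinct powers $\rho_i$ of $2$. For each $i$, take the set of Proposition~\ref{pro:den} with $\rho=\rho_i$, and move it by an independent uniformly random projective transformation. The $i$-th set has between $(\rho_i-1)q$ and $\rho_iq$ points. The plane has more than $q^2$ points, so the expected size of the intersection of the $i$-th and $i'$-th sets is at most $\rho_i\rho_{i'}$. For some choice, the union therefore has at least
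\[
rq-jq-r^2\ge v+q-r^2\ge v+r
\]
points. Keep exactly $v+r$ of them. Every line contains at most $r$ of these points.

Regard $GF(q)^3$ as $GF(2)^{3j}$. Let the columns of $G$ be all the nonzero vectors that represent the chosen points. They are distinct and nonzero, so the dual distance is at least $3$.

Every nonzero binary linear form on $GF(q)^3$ is $x\mapsto\Tr(a\cdot x)$ for some $a\ne0$. At least $v$ chosen points are off the line $a\cdot x=0$. Each of them has $q/2$ representatives at which the form equals $1$. So the minimum distance is at least $vq/2\ge d$. The length is
\[
(v+r)(q-1)\le vq+(rq-v)\le2d+(j+3)q,
\]
as required.
\end{IEEEproof}

\section{Lower Bound and Comparison}\label{sec:low}

\subsection{Bound based on moments}

It is known that a large dual distance forces a gap of order $\sqrt n$ between $d$ and $n/2$. This follows, for example, from the linear programming bounds of Levenshtein \cite{lev}. For completeness we give a short proof of the case that we need.

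\begin{proposition}\label{pro:low}
If $d^\perp\ge5$, then $N(d,d^\perp)\ge2d+\sqrt{2d}-5$.
\end{proposition}

\begin{IEEEproof}
Let $C$ be an $[n,m,d]$ code with dual distance at least $5$. Let $Z=n-2\,wt(x)$ for a uniformly random $x\in C$. Any three coordinates of $x$ are independent and uniform, so $\E Z=\E Z^3=0$ and $\E Z^2=n$. Put $\tau=n-2d$ and $f(z)=(z-\tau)(z+\sqrt n)^2$. Since $f(Z)\le0$ for $x\ne0$,
\[
2n(\sqrt n-\tau)=\E f(Z)\le f(n)/|C|.
\]
We have $f(n)\le4n^2(n+1)$ because $d\le n$. The Hamming bound for $C^\perp$ gives $|C|>n(n+1)/2$. Hence $\tau\ge\sqrt n-4$. In particular $n\ge2d-3$, so $\sqrt n\ge\sqrt{2d}-1$, and the claim follows.
\end{IEEEproof}

Theorem~\ref{th:bch} and Proposition~\ref{pro:low} determine the order of the second term.

\begin{corollary}\label{cor:tight}
For each fixed $d^\perp\ge5$ and $d\to\infty$,
\[
N(d,d^\perp)=2d+\Theta(\sqrt d).
\]
For each fixed $\ell\ge4$ and $k\to\infty$, the number of variables in Proposition~\ref{pro:ks} is $4k+\Theta(\sqrt k)$.
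\end{corollary}

\begin{remark}
The assumption $d^\perp\ge5$ cannot be weakened. The first order Reed-Muller codes give $N(d,4)\le2d$ when $d$ is a power of $2$.
\end{remark}

\subsection{Comparison of the bounds}

Suppose that $d^\perp=o(d)$ and $n=(2+o(1))d$. Then $\ln V(n,d^\perp)=(1+o(1))(d^\perp-1)\ln(d/d^\perp)$. By the volume estimate (\ref{eq:vol}) in Appendix~\ref{app:energy}, Eq.~(\ref{eq:oldprod}) requires $(n-2d)^2/(2n)\ge(1-o(1))\ln V(n,d^\perp)$. So Proposition~\ref{pro:old} gives no length below
\[
2d+(2-o(1))\sqrt{d(d^\perp-1)\ln(d/d^\perp)}.
\]
Table~\ref{tab} compares this with the new bounds. In its first row, $\delta_0\approx0.1100$ satisfies $H(\delta_0)=1/2$, and $\gamma=\log(2(1-\delta_0)^2)\approx0.664$.

\begin{table*}
\caption{Upper bounds on $N(d,d^\perp)$ as $d\to\infty$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|}\hline
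range of $d^\perp$ & Proposition~\ref{pro:old} & new bound & source\\\hline\hline
$d^\perp=d$ & $d/\delta_0-(1/\gamma)\log d+O(1)$ & $d/\delta_0-(3/\gamma)\log d+O(1)$ & Cor.~\ref{cor:lin}\\
$\lfloor d^\alpha\rfloor$, $0<\alpha<1/3$ & $2d+(\sqrt{4-4\alpha}+o(1))\sqrt{dd^\perp\ln d}$ & $2d+(\sqrt{2+2\alpha}+o(1))\sqrt{dd^\perp\ln d}$ & Thm.~\ref{th:punct}\\
fixed $d^\perp\ge4$ & $2d+\Theta(\sqrt{d\log d})$ & $2d+O(\sqrt d)$, tight order if $d^\perp\ge5$ & Thm.~\ref{th:bch}\\
$d^\perp=3$ & $2d+\Theta(\sqrt{d\log d})$ & $2d+O(d^{2/5}\log d)$ & Thm.~\ref{th:arc}\\\hline
\end{tabular}
\end{table*}

The leading term in the first row is still about $9.09d$. From below, Salmon \cite{salmon} proved that binary codes of rate at least $1/2$ have relative distance at most $1/2-1/\pi+o(1)$, which gives $N(d,d)\ge5.50d$ for large $d$. The rates of $C$ and $C^\perp$ add up to $1$, so an upper bound with a smaller leading term would put one of these two codes above the asymptotic binary GV bound.

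\section{Conclusion}\label{sec:con}

We showed that the constant $1$ in the existence condition of \cite{mkiku} can be replaced by $c\min\{m,n-m\}$. For every fixed $d^\perp\ge5$ we answered the question of a tight upper bound up to the constant in the second term. These results are asymptotic, and they do not improve the tables for small $d$ and $d^\perp$. The leading term of $N(d,d)$, the dependence on $d^\perp$ in Corollary~\ref{cor:tight}, and the order of $N(d,d^\perp)-2d$ for typical $d$ when $d^\perp$ is $3$ or $4$ are not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Put $w=d-1$ and $p=w/n$. If $p\ge1/2$, then $h\le2$ and there is nothing to prove. So let $0<p<1/2$, and put $h_0=n\min\{H(p),1-H(p)\}$. We use the inequality
\begin{equation}
1-H(p)\ge\frac{(1-2p)^2}{2\ln2} \label{eq:pinsker}
\end{equation}
and the standard estimates \cite[Chapter~10]{ms}
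\[
|A|\le2^{nH(p)},\qquad
\binom nv\ge\frac{2^{nH(v/n)}}{\sqrt{8v(1-v/n)}}\quad(0<v<n).
\]

We first show that
\begin{equation}
\log|A|=nH(p)-O(\sqrt{h_0}+1). \label{eq:vol}
\end{equation}
If $p\le1/4$, then $w\le2h_0$, and $|A|\ge\binom nw$ suffices.

If $p>1/4$, then $h_0=n(1-H(p))$. There are at least $\sqrt n/8$ integers $v$ with $w-\sqrt n/8\le v\le w$, and each has $v/n>1/8$. On $[1/8,1/2]$ we have $H'(x)=O(1-2x)$. By Eq.~(\ref{eq:pinsker}), each such $v$ satisfies
\begin{align*}
nH(p)-nH(v/n)&=O\bigl(\sqrt n(1-2p)+1\bigr)\\
&=O(\sqrt{h_0}+1).
\end{align*}
Summing $\binom nv\ge2^{nH(v/n)}/\sqrt{2n}$ over these $v$ proves Eq.~(\ref{eq:vol}).

Next let $Q=\varepsilon(A)|A|^3$ be the number of quadruples in $A^4$ with sum zero. Such a quadruple has an even number of ones in each coordinate, and at most $4w$ ones in total. So for $0<z\le1$,
\[
Q\le z^{-4w}(1+6z^2+z^4)^n.
\]

If $p\ge1/6$, take $z=p/(1-p)$ and put $\sigma=1-2p\le2/3$. Since $(1-p)^4(1+6z^2+z^4)=(1+\sigma^4)/2$, we get
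\[
\tfrac1n\log Q\le4H(p)-1+\log(1+\sigma^4).
\]
By Eq.~(\ref{eq:pinsker}), $\log(1+\sigma^4)\le\sigma^4/\ln2\le\frac89(1-H(p))$. Thus $\frac1n\log Q\le3H(p)-\frac19(1-H(p))$.

If $p<1/6$, take $z^2=p/3$ and put $L=\ln(1/p)>1.79$. From $1+6z^2+z^4\le e^{6z^2}$ we get
\[
\tfrac1n\ln Q\le2p(L+\ln3+1)\le2p(L+2.1).
\]
The function $-(1-p)\ln(1-p)/p$ is decreasing, and at $p=1/6$ it equals $5\ln1.2>0.91$. Hence $H(p)\ln2\ge p(L+0.91)$, and
\[
\frac{\log Q}{nH(p)}\le\frac{2(L+2.1)}{L+0.91}\le\frac{7.78}{2.70}<3-\frac19.
\]

In both cases $\log Q\le3nH(p)-h_0/9$. Equation~(\ref{eq:vol}) now gives
\[
\log\varepsilon(A)\le-h_0/9+O(\sqrt{h_0}+1),
\]
and it also gives $h=h_0+O(\sqrt{h_0}+1)$. So $\log\varepsilon(A)+h/10\le-h_0/90+O(\sqrt{h_0}+1)$, which is bounded above by an absolute constant. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:avoid}}\label{app:avoid}

We keep the assumptions of Lemma~\ref{lem:avoid}. Throughout, $a$ and $b$ are nonnegative integers with $a+b\le J$, where $a=0$ if $A=\emptyset$ and $b=0$ if $B=\emptyset$. Choose $x_1,\ldots,x_a\in A$ and $y_1,\ldots,y_b\in B$ uniformly and independently. We consider two events.
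\begin{itemize}
\item $\mathcal G$: we have $x_i\cdot y_j=0$ for all $i$ and $j$.
\item $\mathcal F$: for some index set $I$ with $|I|\ge2$, we have $\sum_{i\in I}x_i\in A\cup\{0\}$ or $\sum_{j\in I}y_j\in B\cup\{0\}$.
\end{itemize}

If $A\ne\emptyset$, let $x,x'$ be independent and uniform on $A$, and put $\widehat A(z)=\E(-1)^{x\cdot z}$. The definition of $\varepsilon(A)$ gives $\sum_v\Pr[x+x'=v]^2=\varepsilon(A)/|A|$. By Parseval's identity,
\begin{equation}
\sum_z\widehat A(z)^4=2^n\varepsilon(A)/|A|. \label{eq:four}
\end{equation}
Since $|A\cup\{0\}|\le2|A|$, the Cauchy-Schwarz inequality gives, for every fixed $v$,
\begin{equation}
\Pr[x+x'+v\in A\cup\{0\}]\le\sqrt{2\varepsilon(A)}. \label{eq:cs}
\end{equation}
The same statements hold for $B$.

\begin{lemma}\label{lem:orth}
$|2^{ab}\Pr[\mathcal G]-1|\le2\cdot4^{-J}$.
\end{lemma}

\begin{IEEEproof}
This is trivial if $ab=0$, so we may assume that $A$ and $B$ are nonempty. Expanding $\prod_{i,j}(1+(-1)^{x_i\cdot y_j})$ gives
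\[
2^{ab}\Pr[\mathcal G]=\sum_M\beta(M),\quad
\beta(M)=\E(-1)^{\sum_{i,j}M_{ij}x_i\cdot y_j},
\]
where $M$ runs over the binary $a\times b$ matrices. Clearly $\beta(0)=1$.

Let $M$ have rank $r\ge1$. After reordering the indices, its upper left $r\times r$ submatrix is invertible. Put $z_i=\sum_jM_{ij}y_j$. Averaging over the $x_i$ gives $\beta(M)=\E\prod_{i=1}^a\widehat A(z_i)$.

For fixed $y_{r+1},\ldots,y_b$, the map $(y_1,\ldots,y_r)\mapsto(z_1,\ldots,z_r)$ is injective. So $(z_1,\ldots,z_r)$ takes each value with probability at most $|B|^{-r}$. By Jensen's inequality, $|\widehat A|\le1$ and Eq.~(\ref{eq:four}),
\begin{align*}
\beta(M)^4&\le\E\prod_{i=1}^r\widehat A(z_i)^4
\le\left(\frac{2^n\varepsilon(A)}{|A||B|}\right)^r\\
&=\left(\frac{\varepsilon(A)}{\mu\nu}\right)^r\le2^{-12Jr}.
\end{align*}
A matrix of rank $r$ is the product of an $a\times r$ matrix and an $r\times b$ matrix, so there are at most $2^{Jr}$ of them. Therefore
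\[
\sum_{M\ne0}|\beta(M)|\le\sum_{r\ge1}2^{Jr}2^{-3Jr}\le2\cdot4^{-J},
\]
which proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:rel}
$\Pr[\mathcal G\cap\mathcal F]\le6\cdot2^{-ab-5J}$.
\end{lemma}

\begin{IEEEproof}
Fix $I\subseteq\{1,\ldots,a\}$ with $|I|\ge2$, say with $1,2\in I$. The event $\mathcal G$ implies that $x_3,\ldots,x_a$ are orthogonal to all the $y_j$. By Lemma~\ref{lem:orth}, the latter event has probability at most $2\cdot2^{-(a-2)b}$, and it does not involve $x_1$ or $x_2$. Given all the other vectors, Eq.~(\ref{eq:cs}) shows that $\sum_{i\in I}x_i\in A\cup\{0\}$ with probability at most $\sqrt2\cdot2^{-7J}$. Summing over $I$ gives at most
\[
2\sqrt2\cdot2^{a+2b-7J-ab}\le3\cdot2^{-ab-5J}.
\]
The sums of the $y_j$ are treated in the same way.
\end{IEEEproof}

\noindent\emph{Proof of Lemma~\ref{lem:avoid}.}
Put $X=C\cap A$, $Y=C^\perp\cap B$ and $\lambda=\mu+\nu$. A \emph{free pair} of size $j$ is a pair $(S,T)$, where $S\subseteq X$ and $T\subseteq Y$ are each linearly independent and $|S|+|T|=j$. Call it \emph{defective} if the span of $S$ meets $X\setminus S$ or the span of $T$ meets $Y\setminus T$. Let $I_j$ be the number of free pairs of size $j$, and let $D_j$ be the number of defective ones. We claim that every code $C$ satisfies
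\begin{equation}
\Bigl|\mathbf 1[X=Y=\emptyset]-\sum_{j<J}(-1)^jI_j\Bigr|
\le I_J+\sum_{j<J}D_j. \label{eq:sieve}
\end{equation}

If $X=Y=\emptyset$, the left hand side is $0$. Otherwise fix an element of $X$ or $Y$, say $x\in X$. In the alternating sum, each free pair $(S,T)$ with $x\in S$ cancels $(S\setminus\{x\},T)$. A pair $(S,T)$ that remains has $x\notin S$ and is of one of two kinds. Either $x$ is in the span of $S$, so that the pair is defective, or $(S\cup\{x\},T)$ is a free pair of size $J$. This proves Eq.~(\ref{eq:sieve}).

We now compute the expectations. Let $S\subseteq A$ and $T\subseteq B$ be linearly independent sets of sizes $a$ and $b$. We have $S\subseteq C$ and $T\subseteq C^\perp$ exactly when $\langle S\rangle\subseteq C\subseteq\langle T\rangle^\perp$. This is impossible unless $S$ is orthogonal to $T$. In that case its probability is the ratio of Gaussian binomial coefficients
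\[
\pi_{a,b}=\gauss{n-a-b}{m-a}\Big/\gauss nm.
\]
Put $g(u)=\prod_{i=1}^u(1-2^{-i})$. Then $g(u)=g(\infty)(1+O(2^{-u}))$ with $g(\infty)>0$, and
\[
\gauss uv=2^{v(u-v)}\frac{g(u)}{g(v)g(u-v)}.
\]
All six arguments of $g$ that occur in $\pi_{a,b}$ are at least $2J$. Hence
\[
\pi_{a,b}=2^{ab-a(n-m)-bm}\bigl(1+O(4^{-J})\bigr).
\]

Let $\mathcal L$ be the event that the $x_i$ are linearly independent and the $y_j$ are linearly independent. The expected number of free pairs with $|S|=a$ and $|T|=b$ is
\begin{multline*}
\frac{|A|^a|B|^b}{a!\,b!}\,\pi_{a,b}\Pr[\mathcal G\cap\mathcal L]\\
=\frac{\mu^a\nu^b}{a!\,b!}\,2^{ab}\Pr[\mathcal G\cap\mathcal L]\bigl(1+O(4^{-J})\bigr).
\end{multline*}
Since $0\notin A\cup B$, the failure of $\mathcal L$ implies $\mathcal F$. So Lemmas~\ref{lem:orth} and~\ref{lem:rel} give $2^{ab}\Pr[\mathcal G\cap\mathcal L]=1+O(4^{-J})$.

Every ordering of a defective pair also satisfies $\mathcal F$. The expected number of defective pairs is therefore bounded by the same expression with $\mathcal F$ in place of $\mathcal L$. Summing over $a+b=j$, we obtain for $j\le J$
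\[
\E I_j=\frac{\lambda^j}{j!}\bigl(1+O(4^{-J})\bigr),\qquad
\E D_j=\frac{\lambda^j}{j!}\,O(4^{-J}).
\]

By Taylor's theorem, $\sum_{j<J}(-\lambda)^j/j!$ differs from $e^{-\lambda}$ by at most $\lambda^J/J!$. Taking expectations in Eq.~(\ref{eq:sieve}) thus gives
\[
\Pr[X=Y=\emptyset]=e^{-\lambda}+O\bigl(4^{-J}e^\lambda+\lambda^J/J!\bigr).
\]
Finally, $\lambda\le J/6$ implies $e^\lambda\le2^J$ and $\lambda^J/J!\le(e/6)^J\le2^{-J}$. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{bourgain} J.~Bourgain, ``More on the sum-product phenomenon in prime fields and its applications,'' \emph{Int. J. Number Theory}, vol.~1, pp.~1--32, 2005.

\bibitem{ck} R.~Calderbank and W.~M. Kantor, ``The geometry of two-weight codes,'' \emph{Bull. London Math. Soc.}, vol.~18, pp.~97--122, 1986.

\bibitem{denniston} R.~H.~F. Denniston, ``Some maximal arcs in finite projective planes,'' \emph{J. Combin. Theory}, vol.~6, pp.~317--319, 1969.

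\bibitem{gz} P.~Gaborit and G.~Z\'emor, ``Asymptotic improvement of the Gilbert-Varshamov bound for linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, pp.~3865--3872, 2008.

\bibitem{gm} V.~Guruswami and J.~Mosheiff, ``Punctured low-bias codes behave like random linear codes,'' in \emph{Proc. FOCS}, 2022.

\bibitem{hhlt} J.~Hao, H.~Huang, G.~V. Livshyts, and K.~Tikhomirov, ``Distribution of the minimum distance of random linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~68, pp.~6388--6401, 2022.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{jv} T.~Jiang and A.~Vardy, ``Asymptotic improvement of the Gilbert-Varshamov bound on the size of binary codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, pp.~1655--1664, 2004.

\bibitem{kirshner} N.~Kirshner and A.~Samorodnitsky, ``On the $\ell_4:\ell_2$ ratio of functions with restricted Fourier support,'' \emph{J. Combin. Theory Ser. A}, vol.~172, 2020.

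\bibitem{kohnert} A.~Kohnert, ``Construction of linear codes having prescribed primal-dual minimum distance with applications in cryptography,'' \emph{Albanian J. Math.}, vol.~2, pp.~221--227, 2008.

\bibitem{ks} K.~Kurosawa and T.~Satoh, ``Design of SAC/PC($l$) of order $k$ Boolean functions and three other cryptographic criteria,'' in \emph{Proc. EUROCRYPT '97}, pp.~434--449.

\bibitem{lev} V.~I. Levenshtein, ``Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, pp.~1303--1321, 1995.

\bibitem{ln} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press, 1997.

\bibitem{ms} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{mkiku} R.~Matsumoto, K.~Kurosawa, T.~Itoh, T.~Konno, and T.~Uyematsu, ``Primal-dual distance bounds of linear codes with application to cryptography,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~9, 2006.

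\bibitem{preneel} B.~Preneel, W.~Van Leekwijck, L.~Van Linden, R.~Govaerts, and J.~Vandewalle, ``Propagation characteristics of Boolean functions,'' in \emph{Proc. EUROCRYPT '90}, pp.~161--173.

\bibitem{saglam} M.~Saglam, ``Linear codes exceeding the Gilbert-Varshamov bound,'' arXiv:2612.08065, 2026.

\bibitem{salmon} A.~Salmon, ``The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$,'' arXiv:2609.03736, 2026.

\bibitem{yz1} C.~Yuan and R.~Zhu, ``Improvement of the Gilbert-Varshamov bound for linear codes and quantum codes,'' arXiv:2601.18590, 2026.

\bibitem{yz2} C.~Yuan and R.~Zhu, ``A $\Theta(n)$-multiplicative improvement of the Gilbert-Varshamov bound for linear and quantum codes,'' arXiv:2611.16447, 2026.

\bibitem{yz3} C.~Yuan and R.~Zhu, ``Constructing binary linear codes beyond the Gilbert-Varshamov bound in subexponential time,'' arXiv:2612.33935, 2026.

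\end{thebibliography}

\end{document}
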